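# Coresets Without Knowing k — a Linear-Time Stopping Rule for DP-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of clusters is given, K-Means can be compressed to a coreset and approximately solved in time linear in the size of the data. We ask whether this survives in DP-Means, where the optimal number of clusters $k^*$ is unknown. The obstacle is to decide when enough clusters have been tried. The existing rule, DP-Means++, can allow for $n$ clusters on $n$ points even if $k^*=1$. We give a rule that runs in time $nd\,(k^*/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ in dimension $d$ and certifies that $\tilde{\mathcal O}(k^*/\epsilon^2)$ centers suffice for a $(1+\epsilon)$-approximation. It yields coresets of size $\tilde{\mathcal O}(k^*/\epsilon^6)$, independent of $n$ and $d$, and an approximation scheme that takes linear time for fixed $k^*$ and $\epsilon$. We also show that ignorance of $k^*$ has a price. Even for $k^*=1$, such a rule cannot run in time polynomial in $1/\epsilon$ and the input size unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and in small space it needs $\Omega(1/\sqrt\epsilon)$ passes over the data.

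## 1. Introduction

A nonparametric model chooses its own complexity. One would like the work of fitting it to follow that choice, so that data explained by a few clusters is as cheap to process as if their number had been announced in advance.

Consider DP-Means (Kulis & Jordan, 2012), which adds a penalty $\lambda$ per center to the K-Means objective. Bachem, Lucic & Krause (2015) solve it in three steps. They compute a bound $\bar k$ on the number of centers, sample a coreset for queries with at most $\bar k$ centers, and optimize on the coreset. In terms of the optimal number of centers $k^*$, their coreset has size $\tilde{\mathcal O}(d^{3d+2}k^{*3}\log^3 n/\epsilon^2)$. The dependence on $n$ and the exponential dependence on $d$ both enter through $\bar k$. This suggests a question: *can one find, in linear time, a safe bound $\bar k$ that depends only on $k^*$ and $\epsilon$?*

Two datasets show the difficulty. Let $\lambda=3/2$. For $n$ orthonormal vectors, the optimal K-Means error is $n-k$, and $k^*=1$. For $n/2$ orthonormal vectors taken twice each, the error is $n-2k$. Now $k^*=n/2$, and every solution with $o(n)$ centers is suboptimal by a factor of $4/3-o(1)$. Yet the two error curves agree up to a factor of $1+o(1)$ for all $k=o(n)$. A stopping rule must therefore detect a large number of clusters, each with a negligible effect on the cost, without looking for them all.

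**Related Work.** For a given $k$, K-Means has linear-time approximation schemes (Kumar et al., 2004; Feldman et al., 2007; Jaiswal et al., 2014). It has coresets of size $\tilde{\mathcal O}(k/\epsilon^4)$ (Cohen-Addad et al., 2021; Bansal et al., 2024), and the optimal size is known up to logarithmic factors (Huang et al., 2024; Hu et al., 2026). These results improve the second and third steps above, but take $\bar k$ as input.

DP-Means is uniform facility location with squared distances. Approximation schemes for such problems assume bounded Euclidean or doubling dimension (Bandyapadhyay & Varadarajan, 2016; Cohen-Addad et al., 2019a; Driemel et al., 2026). Cohen-Addad et al. (2019b) parameterize facility location by the optimal number of facilities, in metrics where the candidates are listed explicitly. In $\mathbb R^d$, the bicriteria algorithms of Makarychev et al. (2016) and Hsu & Telgarsky (2016) reach accuracy $1+\epsilon$ with $n^{\mathrm{poly}(1/\epsilon)}$ candidates. Searching through such a list is the best earlier method we know for checking that further centers do not help. Bhattacharyya et al. (2020) identify $k$ under separation assumptions, which we do not make.

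We borrow several tools. Means of small samples go back to Inaba et al. (1994), and Jaiswal et al. (2014) combine them with $D^2$-sampling. Our greedy phase follows Hsu & Telgarsky (2016). Exploring the neighborhood of a random vertex is the basic method of property testing in bounded-degree graphs (Goldreich & Ron, 2002).

**Our Contributions.** We answer the question affirmatively. The new ingredient is a graph on the data in which clusters that are worth opening are expanders, while the absence of such clusters forces bounded degree. Specifically, we:

- give a linear-time test of whether any number of additional centers would improve a solution substantially,
- derive a bound $\bar k=\tilde{\mathcal O}(k^*/\epsilon^2)$, a coreset of size $\tilde{\mathcal O}(k^*/\epsilon^6)$ and an approximation scheme, none of which needs $k^*$ as input, and
- prove time and pass lower bounds that hold already for $k^*=1$.

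## 2. Background

**DP-Means clustering** Let $\mathcal P$ be a multiset of $n$ points in $\mathbb R^d$ and let $\lambda>0$. For a finite non-empty $Q\subset\mathbb R^d$, write

$$\phi(Q)=\sum_{p\in\mathcal P}\mathrm{dist}(p,Q)^2,\qquad \mathrm{cost}_{DP}(\mathcal P,Q)=\phi(Q)+\lambda|Q|.$$

For weighted sets the sum is weighted. Let $A^*$ be an optimal solution with the fewest centers, $k^*$ its size and $\mathrm{OPT}$ its cost. Adding a center to $A^*$ does not pay, so

$$\sum_{p\in\mathcal P}\big(\mathrm{dist}(p,A^*)^2-\|p-q\|^2\big)_+\le\lambda\qquad\text{for all }q\in\mathbb R^d. \tag{1}$$

Our upper bounds count arithmetic operations, and $\tilde{\mathcal O}$ hides logarithmic factors in its argument.

**$D^2$-sampling** This procedure picks a uniformly random first center, and each further center with probability proportional to its squared distance from the earlier ones (Arthur & Vassilvitskii, 2007).

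**Fact 2.1** (Wei, 2016, with Markov's inequality). There is an absolute constant $c_0\ge1$ such that, with probability at least $1/2$, the error $\phi$ after $2k$ rounds of $D^2$-sampling is at most $c_0$ times the optimal error with $k$ centers.

**Coresets** A weighted set $\mathcal C$ is an $(\epsilon,\bar k)$-coreset if $\mathrm{cost}_{DP}(\mathcal C,Q)$ lies within a factor $1\pm\epsilon$ of $\mathrm{cost}_{DP}(\mathcal P,Q)$ whenever $|Q|\le\bar k$. Every K-Means coreset for $\bar k$ centers has this property.

**Fact 2.2** (Cohen-Addad et al., 2021; Bansal et al., 2024). Given $\bar k$, an $(\epsilon,\bar k)$-coreset of size $\tilde{\mathcal O}(\bar k/\epsilon^4)$ can be computed with probability at least $0.95$ in time $nd\cdot\mathrm{poly}(\bar k/\epsilon)$.

The restriction on $|Q|$ cannot be dropped, since the query $Q=\mathcal C$ would force $|\mathcal C|\ge(1-\epsilon)\mathrm{OPT}/\lambda$. The bound returned by DP-Means++ is also always at least $\mathrm{OPT}/\lambda$. For the first dataset of Section 1, this quantity exceeds $2n/3$.

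## 3. A stopping rule for DP-Means

To get below $\mathrm{OPT}/\lambda$, we ask of $\bar k$ only what the final optimization needs.

**Definition 3.1.** An integer $\bar k$ is *$\epsilon$-sufficient* if some $Q$ with $|Q|\le\bar k$ satisfies $\mathrm{cost}_{DP}(\mathcal P,Q)\le(1+\epsilon)\mathrm{OPT}$.

Throughout, $0<\epsilon\le1/4$ and

$$\gamma=\frac{\epsilon}{20},\quad \tau=\frac{\gamma^2}{288},\quad t=\Big\lceil\frac2\tau\Big\rceil,\quad c=\frac{\gamma^3}{10},\quad L=1+\Big\lceil\frac1c\ln\frac1c\Big\rceil .$$

### 3.1. A local test for missing clusters

Fix a set of centers $A$ and let $r_p=\mathrm{dist}(p,A)$. The *mass* of $S\subseteq\mathcal P$ is $m(S)=\sum_{p\in S}r_p^2$. A *sampled mean* of $S$ is the average of $t$ independent points, each equal to $p\in S$ with probability $r_p^2/m(S)$. We measure the value of a new center $q$ by its *discounted gain*, and record the best such value:

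$$G_\alpha(q,S)=\sum_{p\in S}\big((1-\alpha)r_p^2-\|p-q\|^2\big)_+,\qquad \Gamma(A)=\max_{q\in\mathbb R^d}G_\tau(q,\mathcal P).$$

Two points $x,y\in\mathcal P$ are *linked* if

$$\|x-y\|^2\le(1-\gamma)(r_x^2+r_y^2).$$

If $A$ has a single center, this says that $x$ and $y$ are positively correlated as seen from it. Let $\mathcal N(x)$ be the set of points linked to $x$, which includes $x$. For a guess $k$ of $k^*$, put

$$\Lambda=\Big(\frac{5kL}{\gamma^2}+1\Big)\lambda,\qquad \pi=\frac{c^2\gamma^2\lambda}{2\Lambda},\qquad \rho=\gamma\,\pi^{L+t}.$$

> **Algorithm 1** Probe
>
> **Require:** centers $A$ with $\phi(A)>0$, guess $k$
> 1. Draw $x_1\in\mathcal P$ with probability $r_{x_1}^2/\phi(A)$ and set $B\leftarrow\mathcal N(x_1)$.
> 2. For $i=2,\dots,L$:
>    - If $m(B)>\Lambda$, raise an alarm and stop.
>    - Let $x_i$ equal each $y\in B$ with probability $r_y^2/\Lambda$, and leave it undefined with the remaining probability.
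>    - If $x_i$ is defined, set $B\leftarrow B\cup\mathcal N(x_i)$.
> 3. Let $\hat q$ be a sampled mean of $B$. Raise an alarm if $m(B)>\Lambda$ or $G_\gamma(\hat q,B)>(1+\gamma)\lambda$.

**Theorem 3.2.** Let $A$ be any set of centers with $\phi(A)>0$.

(i) If $\mathrm{OPT}<(1-4\gamma)\phi(A)$, then for every $k\ge1$ Algorithm 1 raises an alarm with probability at least $\rho$.

(ii) If $k\ge k^*$, it raises an alarm with probability at most

$$\frac{2k\Lambda}{\gamma\tau\lambda}\cdot\frac{\Gamma(A)+\lambda|A|}{\phi(A)}.$$

*Proof sketch.* For (i), repeatedly remove the subset that gains most from a center of its own. The removed sets carry a $\gamma$ fraction of the mass. By maximality, links are dense across every cut of such a set, so $L$ steps can cover almost all of it. For (ii), the neighbors of any point $x$ benefit from the $k^*$ centers obtained by moving $A^*$ slightly towards $x$. Hence (1) bounds their mass, apart from an exceptional set on which $A$ approximates $A^*$ badly. The probe rarely meets this set. Full proofs of all results are in the Appendix.

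The probability $\rho$ in (i) does not depend on $n$, $d$ or $|A|$. We may therefore enlarge $A$ until the bound in (ii) is far below $\rho$.

### 3.2. Coreset construction

For a guess $k$, define

$$\delta=\frac1{200k},\quad b=2k+\Big\lceil2k\ln\frac{c_0}\tau\Big\rceil,\quad R=\Big\lceil\frac1\rho\ln\frac1\delta\Big\rceil,\quad \xi=\frac{\delta\gamma\tau\lambda}{12R\Lambda b}.$$

**Step 1** Algorithm 3 computes $\bar k$. For each guess it builds a solution $A_0$ with at most $b$ centers, using Algorithm 2. It then extends $A_0$ to a much larger set $A$, whose only purpose is to prove that $A_0$ is nearly optimal.

> **Algorithm 2** Greedy
>
> **Require:** centers $A$, threshold $\theta$
> 1. If $\phi(A)=0$, return any point.
> 2. Draw $\big\lceil 2\big(16\phi(A)/(\tau^2\theta)\big)^t\ln\frac{2}{\delta\xi^2}\big\rceil$ independent sampled means of $\mathcal P$.
> 3. Return the one, $q$, that minimizes $\phi(A\cup\{q\})$.

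> **Algorithm 3** Stopping rule
>
> **Require:** data $\mathcal P$, parameters $\lambda$ and $\epsilon$
>
> For $k=1,2,4,\dots$:
> 1. Let $A$ be the best of $\lceil\log_2(1/\delta)\rceil$ runs of $D^2$-sampling with $2k$ rounds.
> 2. Repeat $b-2k$ times: add $\mathrm{Greedy}(A,\tau\phi(A)/k)$ to $A$. Then set $A_0\leftarrow A$ and $\Phi\leftarrow\phi(A_0)$.
> 3. If $\tau\Phi\le\lambda b$, return $\bar k=\lceil b(1+1/\tau)\rceil$.
> 4. Set $\theta\leftarrow(1+\gamma)\lambda$ if $\Phi\le\lambda/\xi^2$ (the *small case*), and $\theta\leftarrow\xi\Phi$ otherwise (the *large case*).
> 5. Call $\mathrm{Greedy}(A,\theta)$. If its output lowers $\phi(A)$ by more than $\theta$, add it to $A$ and repeat this line.
> 6. If $\phi(A)<(1-\gamma)\Phi$, go to the next $k$.
> 7. In the small case, return $\bar k=b$. In the large case, run $\mathrm{Probe}(A,k)$ independently $R$ times and return $\bar k=b$ if there is no alarm.

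**Step 2** Compute an $(\epsilon,\bar k)$-coreset $\mathcal C$ by Fact 2.2.

**Step 3** Apply to $\mathcal C$ any DP-Means solver restricted to at most $\bar k$ centers.

### 3.3. Analysis

Our main result is the following.

**Theorem 3.3.** For every $\mathcal P$ and $\lambda$, with probability at least $0.95$, Algorithm 3 returns an $\epsilon$-sufficient bound

$$\bar k=\mathcal O\big(k^*\epsilon^{-2}\log(1/\epsilon)\big)$$

in time $nd\,(k^*/\epsilon)^{\mathcal O(\epsilon^{-5}\log(1/\epsilon))}$.

*Proof sketch.* Line 3 is the usual bound $k^*\le\mathrm{cost}_{DP}(\mathcal P,A_0)/\lambda$. In the small case, Greedy can afford to look for gains of order $\lambda$ directly. In the large case, Theorem 3.2(i) makes a silent run of probes trustworthy. Theorem 3.2(ii) shows that the probes are silent once $k\ge k^*$.

**Corollary 3.4.** With probability at least $0.9$, Steps 1 and 2 produce within the same time bound a coreset $\mathcal C$ of size $\tilde{\mathcal O}(k^*/\epsilon^6)$ with the following property. If $Q$ is an $\alpha$-approximate solution on $\mathcal C$ among sets of at most $\bar k$ centers, then

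$$\mathrm{cost}_{DP}(\mathcal P,Q)\le\alpha\,\frac{(1+\epsilon)^2}{1-\epsilon}\,\mathrm{OPT}.$$

**Corollary 3.5.** There is an algorithm that receives only $\mathcal P$, $\lambda$ and $\epsilon$ and, with probability at least $0.9$, returns a $(1+\epsilon)$-approximate DP-Means solution with at most $k^*$ centers in time

$$nd\,(k^*/\epsilon)^{\tilde{\mathcal O}(\epsilon^{-5})}+d\,2^{\tilde{\mathcal O}(k^*/\epsilon^3)}.$$

## 4. Lower bounds

For a given $k$, coresets can be built in time polynomial in $1/\epsilon$, and in one pass (Har-Peled & Mazumdar, 2004). Algorithm 3 is exponential in $1/\epsilon$. It also makes many passes, although their number and the number of stored points depend only on $k^*$ and $\epsilon$, because $B$ is described by $x_1,\dots,x_L$. Neither property of the parametric case can be recovered.

Call an algorithm a *stopping rule* if, for some constant $a$, it has the following guarantee. On every input, with probability at least $2/3$, it returns an $\epsilon$-sufficient bound, which is moreover at most $\sqrt n/\epsilon^a$ if $k^*=1$. This is much weaker than Theorem 3.3.

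**Theorem 4.1.**

(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no stopping rule runs in time $\mathrm{poly}(n,d,1/\epsilon)$ on the inputs with $k^*=1$.

(ii) Fix a sufficiently small $\epsilon$. A streaming stopping rule that makes at most $\nu$ passes on inputs with $k^*=1$ needs $n^{1-\mathcal O(\nu\sqrt\epsilon)}$ bits of memory on some such input. This holds even if each point has at most two non-zero coordinates, all equal to $\pm1$.

*Proof sketch.* We encode cliques for (i), and even cycles for (ii), as the only clusters worth opening. If they are absent, then $k^*=1$. If there are many, every sufficient bound is large.

## 5. Conclusion

DP-Means can be compressed and approximately solved in linear time, with overheads governed by the number of clusters in its own optimal solution. In particular, the coreset needed for optimization can be made independent of both $n$ and $d$. Not knowing $k^*$ does force a superpolynomial dependence on $1/\epsilon$ (unless $\mathrm{NP}\subseteq\mathrm{BPP}$) and, in small space, repeated passes.

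Our constants are far too large for practical use, and we report no experiments. It remains open whether the exponent of $k^*$ in Theorem 3.3 can be made independent of $\epsilon$, and whether $\mathrm{poly}(1/\epsilon)$ passes suffice.

## 6. Appendix

We begin with sampled means, then prove the two parts of Theorem 3.2, and finish with Algorithm 3 and the lower bounds.

### 6.1. Analysis of sampled means

We use the identity of Inaba et al. (1994). Let $S$ have mean $z$, and let $\hat q$ be the average of $t$ independent uniform points of $S$. Then

$$\sum_{p\in S}\|p-\hat q\|^2=\sum_{p\in S}\|p-z\|^2+|S|\,\|\hat q-z\|^2,\qquad \mathbb E\big[|S|\,\|\hat q-z\|^2\big]=\frac1t\sum_{p\in S}\|p-z\|^2. \tag{2}$$

This holds for any sample size, and for weighted sets if points are drawn in proportion to their weights.

**Lemma 6.1.** Let $0<\alpha<1$ and $S\subseteq B\subseteq\mathcal P$ with $m(S)>0$. Suppose that $\|p-q\|^2\le(1-\alpha)r_p^2$ for all $p\in S$.

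(a) For all $p,p'\in S$ we have $r_p^2\ge\alpha^2r_{p'}^2/16$.

(b) With probability at least $\frac12\big(\frac{\alpha^2m(S)}{16\,m(B)}\big)^t$, a sampled mean $\hat q$ of $B$ satisfies

$$\sum_{p\in S}\|p-\hat q\|^2\le\sum_{p\in S}\|p-q\|^2+\tau\,m(S).$$

*Proof.* Let $r_q=\mathrm{dist}(q,A)$. For $p\in S$ we have $|r_p-r_q|\le\|p-q\|\le(1-\alpha/2)r_p$. Hence $r_q/2\le r_p\le2r_q/\alpha$, which gives (a).

For (b), note that $\sum_S\|p-z\|^2\le\sum_S\|p-q\|^2\le m(S)$ and $2/t\le\tau$. By (2) and Markov's inequality, at least half of the tuples in $S^t$ have a mean that satisfies the claim. By (a), each such tuple is drawn with probability at least $\big(\frac{\alpha^2m(S)}{16|S|\,m(B)}\big)^t$. □

**Lemma 6.2.** If $\Gamma(A)\ge\theta>0$, then with probability at least $1-\delta\xi^2/2$ the output of $\mathrm{Greedy}(A,\theta)$ lowers $\phi(A)$ by at least $\Gamma(A)$.

*Proof.* Let $q$ attain $\Gamma(A)$, and let $S$ consist of the points with a positive term in $G_\tau(q,\mathcal P)$. Then $m(S)\ge\theta$. Apply Lemma 6.1(b) with $\alpha=\tau$ and $B=\mathcal P$. With probability at least $\frac12(\tau^2\theta/(16\phi(A)))^t$, a sampled mean $\hat q$ lowers $\phi(A)$ by at least

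$$m(S)-\sum_{p\in S}\|p-\hat q\|^2\ge(1-\tau)m(S)-\sum_{p\in S}\|p-q\|^2=\Gamma(A).$$

The number of trials in Algorithm 2 gives the stated probability. □

### 6.2. Proof of Theorem 3.2(i)

For a non-empty $S\subseteq\mathcal P$ with mean $z$, let

$$g(S)=(1-2\gamma)m(S)-\sum_{p\in S}\|p-z\|^2 .$$

Call $S$ *cohesive* if $g(S)>(1+\gamma)\lambda$ and $g(S')\le g(S)$ for all non-empty $S'\subseteq S$.

**Lemma 6.3.** Let $S$ be cohesive with mean $z$.

(a) We have $m(S)\ge\lambda$. All $p,p'\in S$ satisfy $\|p-z\|^2\le(1-2\gamma)r_p^2$ and $r_p^2\ge\gamma^2r_{p'}^2/4$.

(b) For every partition of $S$ into non-empty sets $S_1,S_2$, at least a $2c$ fraction of the pairs in $S_1\times S_2$ are linked.

*Proof.* (a) Clearly $m(S)\ge g(S)\ge\lambda$. The value $g(S)$ is the sum of the terms $(1-2\gamma)r_p^2-\|p-z\|^2$. If one term were negative, deleting that point and moving $z$ to the new mean would increase $g$. The last claim is Lemma 6.1(a) with $\alpha=2\gamma$.

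(b) Put $K(x,y)=(1-2\gamma)(r_x^2+r_y^2)-\|x-y\|^2$. Writing the variance through pairwise distances gives

$$2|T|\,g(T)=\sum_{x,y\in T}K(x,y)$$

for every non-empty $T$, where the sum is over ordered pairs. Hence

$$\sum_{x\in S_1,\,y\in S_2}K(x,y)=|S|g(S)-|S_1|g(S_1)-|S_2|g(S_2)\ge0 .$$

Let $r=\max_{p\in S}r_p$. Every pair has $K(x,y)\le2r^2$. By (a), an unlinked pair has $K(x,y)<-\gamma(r_x^2+r_y^2)\le-\gamma^3r^2/2$. The fraction $f$ of linked pairs therefore satisfies $2f\ge(1-f)\gamma^3/2$, so $f\ge\gamma^3/5=2c$. □

**Lemma 6.4.** If $\mathrm{OPT}<(1-4\gamma)\phi(A)$, then the points that lie in cohesive sets have mass at least $\gamma\phi(A)$.

*Proof.* Start with $P_0=\mathcal P$. While some subset of $P_0$ has $g>(1+\gamma)\lambda$, remove from $P_0$ a subset that maximizes $g$. Each removed set is cohesive.

Split the final $P_0$ according to the nearest center in $A^*$. Each non-empty part has $g\le(1+\gamma)\lambda$, so

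$$(1-2\gamma)m(P_0)\le\phi(A^*)+(1+\gamma)\lambda k^*\le(1+\gamma)\mathrm{OPT}.$$

Since $(1+\gamma)(1-4\gamma)\le(1-\gamma)(1-2\gamma)$, we obtain $m(P_0)\le(1-\gamma)\phi(A)$. □

*Proof of Theorem 3.2(i).* By Lemma 6.4, with probability at least $\gamma$ the point $x_1$ lies in a cohesive set $S$. Fix such $x_1$ and $S$, and write $U=S\setminus B$. Lemma 6.3(b), applied to the cut around $x_1$, gives $|S\cap B|\ge1+2c(|S|-1)\ge2c|S|$ from the start.

Call an iteration of line 2 *good* if it raises an alarm or leaves $|U|$ at most $1-c$ times its previous value. We claim that each iteration is good with probability at least $\pi$, whatever happened before. This is trivial if $m(B)>\Lambda$ or $U=\emptyset$.

Otherwise apply Lemma 6.3(b) to $S\cap B$ and $U$. At least a $c$ fraction of the points of $S\cap B$ are linked to at least $c|U|$ points of $U$. There are at least $2c^2|S|$ such points. By Lemma 6.3(a), their mass is at least $2c^2\cdot\gamma^2m(S)/4\ge c^2\gamma^2\lambda/2$. So one of them is chosen with probability at least $\pi$.

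Suppose all $L-1$ iterations are good and $m(B)\le\Lambda$ at the end. Then $|U|\le e^{-c(L-1)}|S|\le c|S|$, and Lemma 6.3(a) gives

$$m(U)\le\frac{4c}{\gamma^2}\,m(S)\le\frac\gamma2\,m(S).$$

In particular $m(S\cap B)\ge\lambda/2$. Apply Lemma 6.1(b) to $S\cap B$, with $\alpha=2\gamma$ and with the mean $z$ of $S$ in the role of $q$. With probability at least $\frac12(\gamma^2\lambda/(8\Lambda))^t\ge\pi^{t+1}$,

$$\begin{aligned}G_\gamma(\hat q,B)&\ge(1-\gamma)m(S\cap B)-\sum_{p\in S}\|p-z\|^2-\tau m(S)\\&\ge g(S)+(\gamma-\tau)m(S)-m(U)\;>\;(1+\gamma)\lambda .\end{aligned}$$

An alarm thus has probability at least $\gamma\,\pi^{L-1}\pi^{t+1}=\rho$. □

### 6.3. Proof of Theorem 3.2(ii)

Let $a(p)$ and $a^*(p)$ be nearest centers to $p$ in $A$ and in $A^*$, and let $s_p=\|p-a^*(p)\|$. Define the exceptional set

$$H=\{p\in\mathcal P:\ \mathrm{dist}(a^*(p),A)>\gamma r_p/6\}.$$

**Lemma 6.5.**

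(a) $\tau\,m(H)\le k^*(\Gamma(A)+\lambda|A|)$.

(b) $G_\gamma(q,\mathcal P\setminus H)\le\lambda$ for every $q\in\mathbb R^d$.

(c) $m(\mathcal N(x)\setminus H)\le5k^*\lambda/\gamma^2$ for every $x\in\mathcal P$, including $x\in H$.

*Proof.* (a) Let $H_1$ consist of the $p\in H$ with $s_p^2\le(1-2\tau)r_p^2$. Each of them contributes at least $\tau r_p^2$ to $G_\tau(a^*(p),\mathcal P)$. Thus $\tau m(H_1)\le k^*\Gamma(A)$.

For $p\in H\setminus H_1$, let $z$ be the midpoint of $a(p)$ and $a^*(p)$. The parallelogram law gives

$$s_p^2-\|p-z\|^2=\frac{s_p^2-r_p^2}2+\frac{\|a(p)-a^*(p)\|^2}4\ge-\tau r_p^2+\frac{\gamma^2}{144}r_p^2=\tau r_p^2 .$$

There are at most $k^*|A|$ midpoints. Applying (1) to each gives $\tau m(H\setminus H_1)\le k^*|A|\lambda$.

(b) For $p\notin H$ we have $r_p\le s_p+\gamma r_p/6$. Hence $s_p^2\ge(1-\gamma)r_p^2$, and the claim follows from (1).

(c) Let $y\in\mathcal N(x)\setminus H$, and put $a=a^*(y)$, $u=x-a$ and $v=y-a$. Since $\mathrm{dist}(a,A)\le\gamma r_y/6$,

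$$r_x\le\|u\|+\gamma r_y/6,\qquad r_y\le\|v\|+\gamma r_y/6 .$$

The triangle inequality in $\mathbb R^2$ now gives

$$\|u\|^2+\|v\|^2\ge(1-\sqrt2\gamma/6)^2(r_x^2+r_y^2)\ge(1-\gamma/2)(r_x^2+r_y^2).$$

As $x$ and $y$ are linked and $1-\gamma\le(1-\gamma/2)^2$, it follows that $\|u-v\|^2\le(1-\gamma/2)(\|u\|^2+\|v\|^2)$. Equivalently, $\langle u,v\rangle\ge\frac\gamma4(\|u\|^2+\|v\|^2)$.

Consider the center $z_a=a+\frac\gamma2(x-a)$. It satisfies

$$s_y^2-\|y-z_a\|^2=\gamma\langle u,v\rangle-\frac{\gamma^2}4\|u\|^2\ge\frac{\gamma^2}4s_y^2\ge\frac{\gamma^2}5r_y^2 .$$

For fixed $x$ there are at most $k^*$ centers $z_a$. Applying (1) to each proves (c). □

*Proof of Theorem 3.2(ii).* Let $\mu(p)=r_p^2/\phi(A)$. Since $k\ge k^*$, Lemma 6.5(c) gives

$$L\cdot m(\mathcal N(x)\setminus H)\le\Lambda-\lambda\qquad\text{for all }x\in\mathcal P. \tag{3}$$

Let $E_i$ be the event that no defined point among $x_1,\dots,x_i$ lies in $H$. Points after an early stop count as undefined. We claim that

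$$\Pr[x_i=y,\ E_{i-1}]\le\mu(y)\qquad\text{for all }i\text{ and }y. \tag{4}$$

For $i=1$ this is an equality. For $i>1$, the point $y$ can be chosen only if it is linked to an earlier $x_j$. By induction and (3),

$$\Pr[x_i=y,\ E_{i-1}]\le\frac{r_y^2}\Lambda\sum_{j<i}\ \sum_{x\in\mathcal N(y)\setminus H}\Pr[x_j=x,\ E_{j-1}]\le\frac{r_y^2}\Lambda\cdot\frac{L\,m(\mathcal N(y)\setminus H)}{\phi(A)}\le\mu(y).$$

By (4), the event $E_L$ fails with probability at most $L\mu(H)$. Let $B$ be the explored set when the probe ends. By (4), the symmetry of links, and (3),

$$\mathbb E\big[m(B\cap H)\mathbf 1_{E_L}\big]\le L\sum_{x\notin H}\mu(x)\,m(\mathcal N(x)\cap H)=L\sum_{y\in H}\mu(y)\,m(\mathcal N(y)\setminus H)\le\Lambda\mu(H).$$

Markov's inequality now gives

$$\Pr[m(B\cap H)>\gamma\lambda]\le\Big(L+\frac\Lambda{\gamma\lambda}\Big)\mu(H)\le\frac{2\Lambda}{\gamma\lambda}\mu(H).$$

Suppose instead that $m(B\cap H)\le\gamma\lambda$. Then $m(B)\le\Lambda$ by (3), and $G_\gamma(\hat q,B)\le(1+\gamma)\lambda$ by Lemma 6.5(b), so there is no alarm. It remains to bound $\mu(H)$ by Lemma 6.5(a). □

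### 6.4. Analysis of the stopping rule

Summing the discounted gains of the centers of $A^*$ shows that every $A$ satisfies

$$(1-\tau)\phi(A)\le\phi(A^*)+k^*\,\Gamma(A). \tag{5}$$

*Proof of Theorem 3.3.* Consider the round with guess $k$. Note that $b\le1/\xi$ and that line 5 adds at most $\Phi/\theta\le\xi^{-2}$ centers. So the round makes at most $2\xi^{-2}$ calls to Greedy. We exclude four events:

1. Line 1 misses the bound of Fact 2.1.
2. Some call to Greedy violates Lemma 6.2.
3. The probes are run with $\mathrm{OPT}<(1-4\gamma)\phi(A)$ and none raises an alarm.
4. The probes are run with $k\ge k^*$ and $\Gamma(A)\le\theta$, and one raises an alarm.

The first three have probability at most $\delta$ each, the third by Theorem 3.2(i) and the choice of $R$.

For the fourth, probes are run only in the large case. There $\theta=\xi\Phi$, $\lambda<\xi^2\Phi$, $|A|\le b+1/\xi\le2/\xi$ and $\phi(A)\ge\Phi/2$. Thus $\Gamma(A)+\lambda|A|\le6\xi\phi(A)$. By Theorem 3.2(ii), the event has probability at most $12Rk\Lambda\xi/(\gamma\tau\lambda)\le\delta$.

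Over all rounds, the excluded events have probability at most $0.04$. Assume that none occurs. Then $\Gamma(A)\le\theta$ after line 5, since otherwise the last call would have lowered $\phi(A)$ by more than $\theta$.

**The output is $\epsilon$-sufficient.** If line 3 returns, then $\lambda k^*\le\mathrm{cost}_{DP}(\mathcal P,A_0)\le\lambda b(1+1/\tau)$, so $\bar k\ge k^*$.

If line 7 returns, then $\mathrm{OPT}\ge(1-4\gamma)\phi(A)$. In the large case this holds because event 3 is excluded. In the small case it follows from (5), which gives $(1-\tau)\phi(A)\le(1+\gamma)\mathrm{OPT}$. By line 6, $\mathrm{OPT}\ge(1-5\gamma)\Phi$. Since line 3 did not return,

$$\mathrm{cost}_{DP}(\mathcal P,A_0)\le(1+\tau)\Phi\le\frac{1+\tau}{1-5\gamma}\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT},$$

and $|A_0|\le b=\bar k$.

**A round with $k\ge k^*$ returns.** We first show that

$$\phi(A^*)\ge(1-2\tau)\Phi. \tag{6}$$

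Suppose not. Then $Y=(1-\tau)\phi(A)-\phi(A^*)$ exceeds $\tau\phi(A)$ throughout line 2. By (5), $\Gamma(A)\ge Y/k>\tau\phi(A)/k$. Lemma 6.2 then shows that each call multiplies $Y$ by at most $1-(1-\tau)/k\le1-1/(2k)$. Initially $Y\le c_0\phi(A^*)$. At the end, therefore, $Y\le\tau\phi(A^*)\le\tau\Phi$, a contradiction.

Now suppose that line 3 does not return, so that $\lambda b<\tau\Phi$. Let $D=\Phi-\phi(A)$ after line 5. In both cases $\theta\ge(1+\gamma)\lambda$, so the centers added in line 5 incur a penalty of at most $D/(1+\gamma)$. By (6),

$$(1-2\tau)\Phi\le\mathrm{OPT}\le\mathrm{cost}_{DP}(\mathcal P,A)\le\Phi-D+\tau\Phi+\frac D{1+\gamma}.$$

Hence $D\le3\tau(1+\gamma)\Phi/\gamma\le\gamma\Phi$, and the round reaches line 7. It returns there because event 4 is excluded.

**Size and time.** The last guess satisfies $k<2k^*$, so $\bar k=\mathcal O(b/\tau)=\mathcal O(k^*\epsilon^{-2}\log(1/\epsilon))$.

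The quantities $R$, $1/\xi$ and $|A|$ are at most $(k/\epsilon)^{\mathcal O(L)}$. In each call to Greedy, the ratio of $\phi(A)$ to the threshold is at most $\max\{k/\tau,\xi^{-2}\}$. So the call draws $(k/\epsilon)^{\mathcal O(Lt)}$ means. Given the values $r_p$, it takes time $\mathcal O(nd)$ to draw a point, evaluate a center or compute a neighborhood. Finally, $Lt=\mathcal O(\epsilon^{-5}\log(1/\epsilon))$. □

*Proof of Corollary 3.4.* The size, time and probability follow from Theorem 3.3 and Fact 2.2. Let $Q_0$ witness that $\bar k$ is $\epsilon$-sufficient. Then

$$(1-\epsilon)\,\mathrm{cost}_{DP}(\mathcal P,Q)\le\mathrm{cost}_{DP}(\mathcal C,Q)\le\alpha\,\mathrm{cost}_{DP}(\mathcal C,Q_0)\le\alpha(1+\epsilon)^2\,\mathrm{OPT}.\qquad\square$$

*Proof of Corollary 3.5.* Run Steps 1 and 2 with accuracy $\eta=\epsilon/20$. Let $F$ be the set of means of all $\lceil1/\eta\rceil$-tuples of points of $\mathcal C$. By (2), applied to each cluster, every solution can be replaced by a subset of $F$ that is no larger and costs at most $1+\eta$ times as much on $\mathcal C$.

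Enumerate the $2^{\tilde{\mathcal O}(k^*/\epsilon^3)}$ non-empty subsets of $F$ with at most $\bar k$ elements. Their least cost $v$ on $\mathcal C$ satisfies

$$(1-\eta)\mathrm{OPT}\le v\le(1+\eta)^3\mathrm{OPT}.$$

Return a smallest subset whose cost on $\mathcal C$ is at most $v(1+\eta)^2/(1-\eta)$. Its cost on $\mathcal P$ is at most $(1+\eta)^5(1-\eta)^{-2}\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$.

If $\bar k<k^*$, the output has fewer than $k^*$ centers. Otherwise the replacement of $A^*$ costs at most $(1+\eta)^2\mathrm{OPT}$ on $\mathcal C$ and so meets the threshold. In both cases the output has at most $k^*$ centers. □

### 6.5. Proof of Theorem 4.1

For a non-empty set $S$ of vectors, let $h(S)=\|\sum_{v\in S}v\|^2/|S|$.

**Lemma 6.6.** Let $V$ be a finite set of vectors, $\Psi=\sum_{v\in V}\|v\|^2$ and $h^*=\max_{S\subseteq V}h(S)$. Let $0<\sigma<\lambda$, and let $\mathcal P$ consist of $V$ and $W\ge\lambda|V|/\sigma$ copies of the origin.

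(a) If $h^*\le\lambda-\sigma$, then $k^*=1$.

(b) If $h^*=\lambda+\sigma$ is attained by $J$ disjoint subsets, then every $\epsilon$-sufficient bound is at least $J-(\epsilon\Psi+2\lambda)/\sigma$.

*Proof.* A solution with $j$ centers induces clusters $S_1,\dots,S_j$, with all copies of the origin in $S_1$. With the convention $h(\emptyset)=0$, its cost is at least $\Psi+\sum_i(\lambda-h(S_i))$. Moreover $h(S_i)\le h^*$ for all $i$.

(a) Here $h(S_1)\le h^*|V|/W<\sigma$. For $j\ge2$, the cost therefore exceeds $\Psi+\lambda$, which is the cost of a single center at the origin.

(b) Every solution with at most $\bar k$ centers costs at least $\Psi-\sigma\bar k$. Opening the origin and the $J$ means shows that $\mathrm{OPT}\le\Psi+\lambda-\sigma J$. Sufficiency thus implies $\Psi-\sigma\bar k\le\Psi+\lambda-\sigma J+\epsilon(\Psi+\lambda)$. □

In both reductions we run the stopping rule with the resources it is allowed when $k^*=1$. We report case (a) if it finishes with a bound of at most $\sqrt n/\epsilon^a$, and case (b) otherwise.

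*Proof of Theorem 4.1(i).* By the standard reduction from 3-SAT, it is NP-hard to decide whether a graph on $N$ vertices with clique number at most $s\le N$ has a clique of size $s$.

Assign a vector to each vertex, using one coordinate for each pair of vertices. In that coordinate, the two vertices receive $1$ and $1$ if they are adjacent, and $N$ and $-N$ otherwise. All other vertices receive $0$. Pad each vector with private coordinates equal to $1$ until its squared norm is $N^3$. A clique $S$ then has $h(S)=N^3+|S|-1$, and every other set has $h(S)<N^3$.

Let $V$ consist of $J$ copies of these vectors in orthogonal subspaces. The value of $h$ on a union of orthogonal parts is a weighted average of its values on the parts, so copying does not change $h^*$. Take

$$\lambda=N^3+s-\tfrac32,\qquad\sigma=\tfrac12,\qquad\epsilon=\frac1{4N^4}.$$

Then $\Psi=JN^4$, and we may take $n=\mathcal O(JN^4)$. If there is no clique of size $s$, then $k^*=1$ by Lemma 6.6(a). If there is one, every sufficient bound is at least $J/2-4\lambda$ by Lemma 6.6(b). This exceeds $\sqrt n/\epsilon^a$ when $J$ is a large enough fixed power of $N$. □

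For the second part we use the following result.

**Fact 6.7** (Assadi & N, 2021, Result 1). There is a constant $\beta>0$ such that the following holds for every fixed $\ell\ge3$. Consider graphs on $N$ vertices that are disjoint unions of paths with $\ell-1$ edges and of cycles, where the cycles cover at least $\beta N$ vertices. Deciding from $\nu$ passes over the edges, with large constant probability, whether all cycles have length $\ell$ or all have length $2\ell$ requires $N^{1-\mathcal O(\nu/\ell)}$ bits.

*Proof of Theorem 4.1(ii).* Let $\ell$ be the largest odd integer with $16\epsilon\ell^2\le\beta$. For each edge $\{i,j\}$ of the stream, emit the vectors $e_i-e_j$ and $e_j-e_i$. Take $\lambda=4-1/\ell$ and $\sigma=1/\ell$, and append $8\ell N$ copies of the origin. Then $|V|\le2N$, $\Psi\le4N$ and $n=\Theta(N)$.

A set that maximizes $h$ contains no two opposite vectors, since deleting them would increase $h$. It is therefore an orientation of some of the edges. The coordinates of its sum are out-degrees minus in-degrees. A path with $j$ edges contributes at most $4j-2$ to the squared norm of the sum. An odd cycle with $j$ edges contributes at most $4j-4$, because its orientation cannot alternate. An even cycle contributes at most $4j$, with equality for an alternating orientation.

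If all cycles have length $\ell$, then $h^*\le4-2/\ell=\lambda-\sigma$, and so $k^*=1$. If all have length $2\ell$, then $h^*=4=\lambda+\sigma$ is attained by at least $\beta N/(2\ell)$ disjoint sets. Every sufficient bound is then at least $\beta N/(4\ell)-8\ell$, which exceeds $\sqrt n/\epsilon^a$ for large $N$.

A majority vote over a constant number of parallel runs of the stopping rule thus solves the problem of Fact 6.7. Since $\ell=\Theta(1/\sqrt\epsilon)$, the claim follows. □
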